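# Partitioning versus Sharing an LRU Cache: A Direct Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed number of content providers that serve disjoint sets of unit-size files under independent Poisson requests. Dehghan, Chu, Nain and Towsley showed that partitioning an LRU cache among them is asymptotically at least as good as sharing it, when the cache and the catalogues grow in proportion and popularities come from fixed densities. Their proof rests on Fagin's limit theorem for LRU. We give a short, self-contained proof that compares the two systems without evaluating either. Its only probabilistic estimate is Chebyshev's inequality. Combined with the concavity of the LRU hit probability, the argument also covers finite systems with arbitrary popularities: for $K$ providers and a cache of size $C$, some partition lowers no provider's hit probability by more than $3(K^2/C)^{1/3}$. We deduce corresponding bounds on the aggregate hit probability of two providers with overlapping content.

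## I. Introduction

A cache inside a network usually carries traffic for several content providers (CPs). Its operator can let all files compete in one Least Recently Used (LRU) list, or can give each CP a slice with its own list. Slices allow the operator to control the service that each CP receives. A shared list, on the other hand, moves space to whichever CP is using it at the moment. This raises a basic question: *is anything lost by fixing the division of the cache in advance?*

Chu et al. [1] studied this question under the characteristic time approximation. Dehghan et al. [2] then proved that, for disjoint catalogues and in Fagin's scaling [3], the best partition asymptotically yields at least the total utility of the shared cache. They take the limiting LRU miss probability from Theorems 1, 2 and 4 of [3], extend it to several CPs, and match the resulting integrals. The last step is brief, and the difficulty lies in the limit theorem.

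We show that the comparison needs no such theorem. The files that a CP has in the shared cache are its own most recently requested ones. The CP therefore already has a private LRU slice, of random size. This size rarely exceeds a fixed number by much more than $\sqrt C$, and so few extra files are worth little.

All results assume unit-size files, independent Poisson requests and steady state. Our contributions are the following:

- We prove the partitioning theorem [2, Theorem 2] from one elementary lemma, for all increasing concave utilities. The proof invokes no result from the caching literature.
- For disjoint catalogues, we give a finite-size bound that holds for every CP and requires no assumption on popularities.
- For two CPs with common files, we give finite-size versions of [2, Theorems 4 and 5]. As in [2], the second requires equal popularity distributions on the common files.

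Section II sets up the model, and Section III contains the results and the main proof. Section IV discusses earlier work, and Section V concludes. The main proof uses neither appendix. Appendix B derives the limit formulas of [2, Theorem 1], so that the theorem is also obtained in its original form.

## II. Problem Setting & Model

There are $K$ providers with disjoint file sets $S_1,\dots,S_K$, where $|S_k|=n_k$. File $i$ of CP $k$ is requested according to a Poisson process of rate $\lambda_kp_{k,i}$, independently of the other files. Here $\lambda_k>0$, and $p_k$ is a probability distribution on $S_k$. We write $\lambda=\sum_k\lambda_k$ and $a_k=\lambda_k/\lambda$. The cache has $C$ slots.

**Ages and Cache Contents:** The *age* of a file is the time since its last request. In steady state the ages are independent exponential variables whose rates are the request rates. Files of rate zero are never cached, and we omit them when ordering files by age. An LRU cache with $c$ slots holds the $c$ youngest files routed to it, or all of them if there are fewer.

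Let $L$ be the content of the shared cache. For real $x\ge0$, let $Y_k(x)$ be the content of a slice with $\lfloor x\rfloor$ slots dedicated to CP $k$. All these sets are defined from the same ages. A new request is independent of the past, so the hit probabilities of CP $k$ in the shared cache and in the slice are
$$
h_k=\mathbb E\,p_k(L\cap S_k),\qquad H_k(x)=\mathbb E\,p_k(Y_k(x)).
$$

**Utilities:** CP $k$ has an increasing concave utility $U_k$ of its hit rate. It is finite on $(0,\infty)$, and $U_k(0)=-\infty$ is allowed. A *partition* is a vector of integers $C_k\ge0$ with $\sum_kC_k\le C$. The total utilities under sharing and under the best partition are
$$
U^{(s)}=\sum_kU_k(\lambda_kh_k),\qquad U^{(p)}=\max_{(C_k)}\sum_kU_k\bigl(\lambda_kH_k(C_k)\bigr).
$$

**Fagin's Scaling:** Fix $K$, the rates $\lambda_k$, the utilities, positive integers $b_k$ with sum $B$, and probability densities $f_k$ on $(0,1)$. Let $n\to\infty$ with
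$$
n_k=b_kn,\qquad p_{k,i}=\int_{(i-1)/n_k}^{i/n_k}f_k(x)\,dx,\qquad \frac{C}{Bn}\to\beta\in(0,\infty). \tag{1}
$$
This is the setting of [2], with $f_k=F_k'$. We need neither continuity nor boundedness of $f_k$.

## III. Comparing Partitioned and Shared Caches

### A. Content Providers with Distinct Objects

The following is the partitioning theorem of [2].

**Theorem 1.** *Under the scaling (1), there are partitions such that $H_k(C_k)\ge h_k-o(1)$ for every $k$. Moreover,*
$$
\liminf_{n\to\infty}\,\bigl(U^{(p)}-U^{(s)}\bigr)\ge0 .
$$

The proof rests on a lemma that holds in every finite system.

**Lemma 1.** *There are numbers $m_k\in[0,n_k]$ with $\sum_km_k\le C$ such that, for all $k$ and all $r>0$,*
$$
h_k\le H_k(m_k+r)+C/r^2. \tag{2}
$$

*Proof.* If all files of positive rate fit in the cache, let $m_k$ be the number of them in $S_k$. Then $H_k(m_k)=1$.

Otherwise, by continuity, choose $t$ so that the set $W$ of files of age at most $t$ has expected size $C$. For a given $k$, put
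$$
X=|W\cap S_k|,\qquad Z=|W\setminus S_k|,\qquad m_k=\mathbb EX .
$$
The $m_k$ sum to $C$. Both $L$ and $W$ are initial segments of the age order, so one contains the other:

- if $L\subseteq W$, then $|L\cap S_k|\le X$;
- if $W\subseteq L$, then $|L\cap S_k|\le C-Z$.

Both bounds have mean $m_k$. Since $X$ and $Z$ are sums of independent indicators, $\operatorname{Var}X+\operatorname{Var}Z\le\mathbb EX+\mathbb EZ=C$. Chebyshev's inequality, applied to each bound, gives
$$
\mathbb P\bigl(|L\cap S_k|>m_k+r\bigr)\le C/r^2 .
$$
The set $L\cap S_k$ consists of the youngest files of $S_k$. Outside this event it is therefore contained in $Y_k(m_k+r)$, which proves (2). ∎

*Proof of Theorem 1.* Take $C_k=\lfloor m_k\rfloor$ and $r=\lceil n^{2/3}\rceil$, so that $C/r^2\to0$. The set $Y_k(m_k+r)\setminus Y_k(C_k)$ has at most $r$ files. Their total popularity is the integral of $f_k$ over a set of measure at most $r/n_k\to0$. Because $f_k$ is integrable, such integrals tend to zero uniformly. Hence (2) gives $H_k(C_k)\ge h_k-o(1)$.

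Utilities may be singular at zero, so we check that $h_k$ stays away from zero. The files with $p_{k,i}\ge1/(2n_k)$ carry at least half of $p_k$, and $L$ contains every file named in the last $C$ requests. Thus
$$
h_k\ge\tfrac12\bigl(1-e^{-a_kC/(2n_k)}\bigr),
$$
and the right side has a positive limit. Each $U_k$ is increasing and, being concave, uniformly continuous on compact subsets of $(0,\infty)$. It follows that $U_k(\lambda_kH_k(C_k))\ge U_k(\lambda_kh_k)-o(1)$. Summing over $k$ finishes the proof. ∎

The comparison of hit probabilities used the densities only to show that a few slots are worth little. The next lemma, a known consequence of concavity [4], does this for any popularity distribution. Appendix A gives its proof.

**Lemma 2.** *If $x>0$ and $c$ is an integer with $0\le c\le x$, then $H_k(c)\ge(c/x)H_k(x)$.*

**Theorem 2.** *Consider $K$ providers with disjoint finite catalogues, arbitrary Poisson request rates, and a cache of size $C\ge1$. There is a partition such that*
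$$
H_k(C_k)\ge h_k-3\,(K^2/C)^{1/3},\qquad k=1,\dots,K .
$$

*Proof.* Let $\delta=(K^2/C)^{1/3}$. We may assume $\delta<1/3$, since otherwise the claim is trivial. Put
$$
r=\delta C/K,\qquad x_k=m_k+r,\qquad C_k=\lfloor(1-\delta)x_k\rfloor .
$$
Then $\sum_kC_k\le(1-\delta)(1+\delta)C\le C$. We have $C/r^2=\delta$ and $1/r=\delta^2/K\le\delta$, so $C_k/x_k\ge1-\delta-1/r\ge1-2\delta$. Lemma 2 and (2) give
$$
H_k(C_k)\ge H_k(x_k)-2\delta\ge h_k-3\delta. \qquad ∎
$$

### B. Content Providers with Common Objects

Now let two CPs serve a common set $S_0$ in addition to their own sets $S_1$ and $S_2$. Each CP generates independent Poisson requests for its files, at a positive total rate on each of its two sets. Three strategies are compared in [2]:

- **S1:** a single cache for all requests;
- **S2:** one slice per CP, each seeing only that CP's requests;
- **S3:** one slice for each of $S_0$, $S_1$ and $S_2$.

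**Theorem 3.** *Let $C\ge1$, and let $h^{(j)}$ be the largest aggregate hit probability attainable under strategy S$j$. Then*
$$
h^{(3)}\ge h^{(1)}-3(9/C)^{1/3}.
$$
*If the two CPs have the same popularity distribution on $S_0$, then also*
$$
h^{(3)}\ge h^{(2)}-3(9/C)^{1/3}.
$$

*Proof.* For the first claim, merge the two request streams of each common file. Apply Theorem 2 to the three disjoint sets, and average with weights proportional to their request rates.

For the second claim, let S2 use slices of sizes $D_1$ and $D_2$. Slice $k$ is a cache shared by $S_0$ and $S_k$. Lemma 1 supplies numbers $m_{0,k}$ and $m_k$ for these two sets, with $m_{0,k}+m_k\le D_k$. Put $m_0=\max(m_{0,1},m_{0,2})$, so that $m_0+m_1+m_2\le C$.

Rescaling time does not change hit probabilities. By the assumption on $S_0$, one function $H_0$ therefore describes the requests to $S_0$ from either CP, as well as their merger. Under S2, each stream directed to $S_j$ thus has hit probability at most $H_j(m_j+r)+C/r^2$. The proof of Theorem 2 now applies with $K=3$ to each of the four streams, and we average as before. ∎

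Letting $C\to\infty$ gives the comparisons in [2, Theorems 4 and 5].

### C. Implications

**Fairness.** The partitions in Theorems 1 and 2 do not depend on the utilities. A single partition nearly preserves the hit probability of every CP, whichever notion of fairness the operator adopts.

**Finite Caches.** Theorem 2 needs some error term. Take two CPs with equal rates and $n$ equally popular files each, and let $C=2n-1$. Sharing gives both a hit probability of $1-1/(2n)$. Every partition leaves one of them with at most $1-1/n$. We do not claim that the exponent $1/3$ is best possible.

## IV. Discussion and Related Work

**What the Direct Comparison Saves.** A proof through the characteristic time approximation must show that LRU and a timer-based cache have nearly equal hit probabilities. It must do so for the shared cache and for every slice. The usual method locates the random eviction age by inverting the mean occupancy curve, and then controls how hit probabilities change with the timer. Lemma 1 uses a single time window, and uses it only to count files. It needs no information about the occupancy curve near that window, which is why it holds for all popularities.

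**Related Work.** Theorem 1 is due to Dehghan et al. [2]. The sizes $m_k$ are those suggested by the characteristic time approximation [3], [5], as used in [1], [2]. For processor caches, Brock et al. [6] reduce sharing to partitioning under the assumption that a shared cache behaves like a "natural" partition. Lemma 1 proves a one-sided form of that assumption for Poisson requests.

Several works supply limit theorems that can play the role of Fagin's. Barrera and Fontbona [7] and Hattori and Hattori [8] obtain limits for the move-to-front search cost. Fricker et al. [9] study the Gaussian fluctuations of $|W|$ and of the eviction age. Jiang et al. [10] justify the approximation for independent stationary request processes under regularity and tail conditions, and their Proposition 6.4 treats several classes of content. These results give information that we do not seek, such as transient laws and per-file hit probabilities.

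Tan et al. [11] compare pooling with separation for heavy-tailed popularities by deriving asymptotic miss probabilities. Our bounds are additive, so they do not replace those results when miss probabilities are very small.

Our ingredients are classical. The inclusion property of LRU is from Mattson et al. [12], the exponential ages appear in Fill and Holst [13], and $W$ is Denning's working set [14]. Nesting a fixed-size sample with an independent one is a device of Hájek [15]. Concavity is due to van den Berg and Towsley [4]. What we add is the direct comparison (2) and the finite-size bounds that follow from it.

## V. Conclusion

We gave a direct proof that, under Poisson requests and Fagin's scaling, providers with disjoint catalogues asymptotically lose nothing when a shared LRU cache is suitably partitioned. The proof bounds each provider's share of the cache using two sums of independent indicators. Together with concavity, the same bound gives a finite-size guarantee for arbitrary popularities.

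## Appendix A. Hit Probability per Slot Does Not Increase

*Proof of Lemma 2.* Let $q_j$ be the expected popularity of the $j$th youngest file of $S_k$, with $q_j=0$ if there is no such file. Then $H_k(x)=\sum_{j\le x}q_j$, so it suffices to show that $q_j\ge q_{j+1}$ whenever position $j+1$ is occupied.

Condition on the sorted ages and on the files in all positions other than $j$ and $j+1$. Two files remain, with rates $u\ge v$, and two ages $s<t$. The two possible assignments have probabilities proportional to
$$
e^{-us-vt}\quad\text{and}\quad e^{-ut-vs}.
$$
The first is at least the second, because $(u-v)(t-s)\ge0$. The more popular file therefore takes position $j$ with conditional probability at least $1/2$, and $q_j\ge q_{j+1}$. ∎

## Appendix B. The Limiting Miss Probabilities

In [2], Theorem 1 is phrased through explicit limits. We derive them here by the familiar method of bracketing LRU between two time windows (compare [3], [10]). Put $s_k=a_kB/b_k$ and
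$$
\phi(\tau)=\sum_k\frac{b_k}{B}\int_0^1\bigl(1-e^{-\tau s_kf_k(x)}\bigr)dx,\qquad
\mu_k(\tau)=\int_0^1f_k(x)e^{-\tau s_kf_k(x)}dx .
$$
Both functions are continuous, $\phi$ increases strictly from $\phi(0)=0$, and $\mu_k(\infty)=0$. Let $\tau_0$ be the unique root of $\phi(\tau)=\beta$, with $\tau_0=\infty$ if there is none.

**Proposition 1.** *Under the scaling (1), $1-h_k\to\mu_k(\tau_0)$ for every $k$. In particular, the aggregate miss probability tends to $\sum_ka_k\mu_k(\tau_0)$.*

*Proof.* Fix $\tau\in(0,\infty)$, and let $W$ be the set of files of age at most $\tau Bn/\lambda$. File $i$ of CP $k$ lies outside $W$ with probability $e^{-\tau s_kn_kp_{k,i}}$.

The step function equal to $n_kp_{k,i}$ on the $i$th interval in (1) converges to $f_k$ almost everywhere, by Lebesgue's differentiation theorem. The functions $e^{-\tau s_ky}$ and $ye^{-\tau s_ky}$ are bounded and continuous for $y\ge0$. Bounded convergence gives
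$$
\mathbb E|W|/(Bn)\to\phi(\tau),\qquad \mathbb E\,p_k(S_k\setminus W)\to\mu_k(\tau).
$$
Since $\operatorname{Var}|W|\le Bn$, we also have $|W|/(Bn)\to\phi(\tau)$ in probability.

If $\tau<\tau_0$, then $W\subseteq L$ with probability tending to one, so $\limsup(1-h_k)\le\mu_k(\tau)$. If $\tau>\tau_0$, then $L\subseteq W$ with probability tending to one, so $\liminf(1-h_k)\ge\mu_k(\tau)$. Now let $\tau\to\tau_0$. When $\tau_0=\infty$, the first bound suffices. ∎

To state Theorem 1 in these terms, take its partitions and pass to a subsequence on which $C_k/n_k\to\beta_k$ for every $k$. Then $\sum_k(b_k/B)\beta_k\le\beta$. Each $\beta_k$ is positive, because $H_k(C_k)$ stays away from zero while $o(n)$ files have vanishing popularity. Proposition 1 with a single provider identifies $\lim H_k(C_k)$ as Fagin's hit probability at cache fraction $\beta_k$. By Theorem 1, this limit is at least $1-\mu_k(\tau_0)$. Assigning any unused capacity can only raise it. The optimum of the limiting partition problem in [2] is therefore at least the limiting utility of the shared cache.
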